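\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Cost of Subsampling a Smooth Digital Shearlet System for Detection in White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the signal strength needed to detect an unknown digital shearlet in a noisy $n\times n$ image from $n^\beta$ shearlet coefficients. The generator is smooth and compactly supported, its first nonvanishing moment has nonzero integral, and we use Petersen's digitization without a bounded number of finest scales. For all $\beta\in(0,2)\setminus\{1\}$ we find the exact exponent of $n$, both for the generalized likelihood ratio test and for arbitrary adaptive tests that read the coefficients with a small error. Both exponents jump at $\beta=1$, because of aliasing.
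\end{abstract}

\section{Introduction}

A standard way to find a geometric object in noise is to correlate the image with a family of templates and to threshold the largest response. This is the generalized likelihood ratio test (GLRT). Arias-Castro, Donoho and Huo \cite{ADH} showed for many classes of objects that an $\epsilon$-net of the class is enough to reach the optimal detection threshold. Petersen \cite{P} applied this idea to a digital shearlet system with $O(n^4)$ elements and proposed a subsystem with $O(n^2\log n)$ elements. He asked whether this cardinality is essentially minimal, and for a precise description of the signal strength that is required if one subsamples further.

Trade-offs of this kind have been studied when the budget is a number of pixels \cite{H,W} or of freely chosen linear measurements \cite{AC}. We know of no such result for a budget of shearlet coefficients. The difference matters, since shearlets are designed to be almost orthogonal \cite{GK}, so that a retained shearlet is a poor substitute for the discarded ones.

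We solve the problem at the level of exponents, for signals that are multiples of an element of the system. The generator is assumed to be smooth and of order $M$, that is, it has $M$ vanishing moments and the next moment has nonzero integral. We normalize the shearlets, use periodic boundary conditions and omit a bounded number of finest scales. Theorems \ref{thm:scan} and \ref{thm:all} then state that with $n^\beta$ coefficients the critical signal strength is $n^{\alpha+o(1)}$, where $\alpha$ is as follows.

\begin{center}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{c|c|c}
budget & GLRT with the best subsystem & best adaptive test\\ \hline
$0<\beta\le \frac34$ & $\frac{4M+3}{12}(3-2\beta)$ & $\frac{4M+3}{12}(3-2\beta)$\\
$\frac34\le\beta<1$ & $\frac{4M+3}{10}(2-\beta)$ & $\frac{4M+3}{10}(2-\beta)$\\
$1<\beta\le 2-\frac{5}{4M+3}$ & $\frac12$ & $\frac12(2-\beta)$\\
$2-\frac{5}{4M+3}\le\beta<2$ & $\frac{4M+3}{10}(2-\beta)$ & $\frac12(2-\beta)$
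\end{tabular}
\end{center}

In the last column each coefficient is read with an independent Gaussian error of arbitrarily small fixed variance.

Thus every polynomial saving below $n^2$ has a polynomial price. Below $\beta=1$ the price grows with the number of vanishing moments, and neither adaptivity nor a different test statistic reduces it. At $\beta=1$ the exponent drops from $(4M+3)/10$ to $1/2$. The reason is that two fine shearlets crossing at a fixed angle, which are nearly orthogonal in the continuum, can have correlation of order $n^{-1/2}$ after digitization, whatever $M$ is. About $n$ shearlets are needed to produce such a crossing with every other one. The GLRT profits from only one crossing, which explains its plateau, while a general test can add up many of them.

Subsection \ref{sec:setup} fixes the model. In Subsections \ref{sec:corr} and \ref{sec:hide} we estimate correlations of digital shearlets and find signals that a small subsystem misses. Subsections \ref{sec:coarse} and \ref{sec:alias} contain two constructions of subsystems, and the main theorems follow in Subsection \ref{sec:main}.

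\section{Limits of Subsampling}

\subsection{Problem Setup}\label{sec:setup}

Throughout, $\psi\in C_c^\infty((0,1)^2)$ is real valued, $\|\psi\|_2=1$, and $\psi$ is \emph{of order} $M\geq1$:
\[
\int_\R y_1^k\psi(y_1,y_2)\,dy_1=0\quad(0\le k<M,\ y_2\in\R),\qquad \int_{\R^2} y_1^M\psi(y)\,dy\neq0 .
\]
Normalized derivatives $\partial_1^M\phi$ of bump functions with $\int\phi\ne0$ are examples. We put
\[
\mu:=M+\tfrac34 .
\]
Lengths are measured in pixels. For an integer $1\le a\le n$ and a slope $s\in\Sigma:=\frac1n\Z\cap[-\frac12,\frac12]$ let
\[
\ell_a:=\sqrt{an},\qquad T_{a,s}y:=\Big(\frac{y_1-sy_2}{a},\frac{y_2}{\ell_a}\Big),\qquad f_{a,s}:=(a\ell_a)^{-1/2}\,\psi\circ T_{a,s}.
\]
As in \cite{P}, we digitize by averaging over squares with half the sidelength of a pixel:
\[
d_{a,s}(i):=(f_{a,s}*\chi)(i),\quad i\in\Z^2,\qquad \chi:=4\cdot\mathbf 1_{[-1/4,1/4]^2}.
\]
For $t\in I_n:=(\Z/n\Z)^2$ let $\psi_{a,s,t}$ be the periodization of $d_{a,s}(\cdot-t)/\|d_{a,s}\|$. For large $n$ no two points of $\supp d_{a,s}$ are congruent modulo $n$, so this is a unit vector in $\ell^2(I_n)$. Our system is
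\[
\D:=\{\psi_{a,s,t}:\ a_0\le a\le n,\ s\in\Sigma,\ t\in I_n\}.
\]
Here $a_0$ is any fixed integer with $a_0\geq a_*$, where $a_*$ is the constant of Lemma \ref{lem:resolved}. Some such restriction is needed: if $\psi$ is supported in $\frac14<y_1<\frac34$, then $d_{1,0}=0$.

The image is $x=z$ under $H_0$, and $x=A_ng+z$ with unknown $g\in\D$ under $H_1$. The $z(i)$ are independent $\mathcal N(0,1)$ variables and $A_n>0$. We use the terminology of \cite{ADH}.

\begin{definition}
The \emph{risk} of a test is $P_0\{\text{reject }H_0\}+\max_{g\in\D}P_g\{\text{accept }H_0\}$. A sequence of tests is \emph{asymptotically powerful} if the risk tends to $0$, and \emph{asymptotically powerless} if its lower limit is at least $1$.
\end{definition}

\begin{definition}
A \emph{GLRT with subsystem} $S\subset\D$ rejects $H_0$ if $|\ip hx|>\tau_h$ for some $h\in S$, where the thresholds $\tau_h$ are arbitrary.

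An \emph{adaptive test with $m$ coefficients and precision $\sigma>0$} successively selects $h_1,\dots,h_m\in\D$ and receives $y_k=\ip{h_k}{x}+\sigma w_k$, where the $w_k$ are $\mathcal N(0,1)$ variables independent of each other and of $z$. Each selection and the final decision may depend on the earlier answers and on independent randomness.
\end{definition}

We always take $n$ sufficiently large. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\psi$, $a_0$ and fixed parameters such as $N,\epsilon,\delta,\sigma$, but not on $n$ or on the shearlets involved. Fourier transforms of functions and sequences use the kernel $e^{-2\pi \mathrm i\xi\cdot y}$. We write $\tilde d_{a,s}:=\sum_i d_{a,s}(i)\chi(\cdot-i)$, and we fix a closed rectangle $U\times V\subset[-1,1]^2$ of positive area on which $\hat\psi$ has no zero.

\begin{lemma}\label{lem:resolved}
There is $a_*=a_*(\psi)\geq100$ such that for $a_*\le a\le n$ and $s\in\Sigma$:
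\begin{enumerate}
\item[(a)] $\frac12\le\|d_{a,s}\|\le2$;
\item[(b)] $\big|\int\tilde d_{a,s}(y)(y_1-sy_2)^M dy\big|\gtrsim a^M(a\ell_a)^{1/2}$;
\item[(c)] $|\hat d_{a,s}(\omega)|\gtrsim(a\ell_a)^{1/2}$ whenever $(a\omega_1,\ell_a(\omega_2+s\omega_1))\in U\times V$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $T=T_{a,s}$ sends the pixels to a tiling by parallelograms of area $(a\ell_a)^{-1}$ and diameter $O(1/a)$. Moreover $d_{a,s}(i)=(a\ell_a)^{-1/2}(\psi(Ti)+O(1/a))$, and $d_{a,s}(i)=0$ unless $Ti$ lies in a fixed ball. Comparing Riemann sums with integrals gives $\|d_{a,s}\|^2=1+O(1/a)$. It also shows that for $\Phi\in C^1(\R^2)$ both
\[
(a\ell_a)^{-1/2}\int\tilde d_{a,s}(y)\Phi(Ty)\,dy\quad\text{and}\quad(a\ell_a)^{-1/2}\sum_i d_{a,s}(i)\Phi(Ti)
\]
equal $\int\psi\Phi+O(1/a)$, with an error controlled by the $C^1$ norm of $\Phi$ on a fixed ball. Take $\Phi(y)=y_1^M$ for (b), and $\Phi(y)=e^{-2\pi\mathrm i\xi\cdot y}$ with $\xi\in U\times V$ for (c).
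\end{proof}

\subsection{Correlations of Digital Shearlets}\label{sec:corr}

For two pairs of parameters $(a,s)$ and $(b,r)$ we write
\[
\theta:=|s-r|,\qquad F(t):=\sum_{i\in\Z^2}d_{a,s}(i)\,d_{b,r}(i-t),\quad t\in\Z^2 .
\]
Then
\begin{equation}\label{eq:period}
\ip{\psi_{a,s,t}}{\psi_{b,r,t'}}=\frac{1}{\|d_{a,s}\|\,\|d_{b,r}\|}\sum_{k\in\Z^2}F(t'-t+nk),
\end{equation}
and the sum has $O(1)$ nonzero terms. By Poisson summation,
\begin{equation}\label{eq:poisson}
\hat d_{a,s}(\omega)=\sum_{p\in\Z^2}(\hat f_{a,s}\hat\chi)(\omega+p),\qquad \hat f_{a,s}(\xi)=(a\ell_a)^{1/2}\hat\psi\big(a\xi_1,\ell_a(\xi_2+s\xi_1)\big).
\end{equation}
Since $\hat F=\hat d_{a,s}\overline{\hat d_{b,r}}$ and $|\hat\chi|\le1$, it follows that
\begin{equation}\label{eq:Ep}
\|F\|_\infty\le\sum_{p\in\Z^2}E_p,\qquad E_p:=\int_{\R^2}|\hat f_{a,s}(\xi)|\,|\hat f_{b,r}(\xi+p)|\,d\xi .
\end{equation}
The term $E_0$ obeys an almost orthogonality estimate of the type known for parabolic molecules \cite{GK}; we need its exact exponent. The other terms come from aliasing. To control them we use slopes that are badly approximable by rationals:
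\[
\Sigma^*:=\{s\in\Sigma:\ |p_2+sp_1|\geq c_0|p|^{-3}\text{ for all }p\in\Z^2\text{ with }0<|p|\le n^{1/10}\}.
\]
If $c_0<1$, each $p$ excludes at most $2c_0n|p|^{-3}+1$ slopes. We fix $c_0$ so small that $\#\Sigma^*\geq n/2$.

\begin{lemma}\label{lem:corr}
Let $a_0\le a\le b\le n$ and $W:=b+\theta\ell_a$. Then:
\begin{enumerate}
\item[(a)] $\#\supp F\lesssim W\ell_b$;
\item[(b)] $\|F\|_\infty\lesssim(ab)^{1/4}/(\theta\sqrt n)$ if $\theta>0$;
\item[(c)] if $a=a_0$ and $s\in\Sigma^*$, then $\|F\|_\infty\lesssim W^{-\mu}+n^{-1/2}b^{-N}$ for every fixed $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $F(t)\ne0$, then $|t_2|\lesssim\ell_b$ and $|t_1-rt_2|\lesssim W$. This gives (a).

In the integral $E_p$ put $\eta=\xi+p$ and
\[
u=a\xi_1,\quad v=\ell_a(\xi_2+s\xi_1),\quad u'=b\eta_1,\quad v'=\ell_b(\eta_2+r\eta_1),\quad Z=1+|u|+|v|+|u'|+|v'| .
\]
By smoothness and the vanishing moments, for every $N$ the integrand is
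\begin{equation}\label{eq:integrand}
\lesssim(a\ell_ab\ell_b)^{1/2}|uu'|^MZ^{-N}.
\end{equation}
The maps $\xi\mapsto(u',v')$ and $\xi\mapsto(v,v')$ have Jacobians $b\ell_b$ and $\theta\ell_a\ell_b$. Hence
\begin{equation}\label{eq:Z}
(a\ell_ab\ell_b)^{1/2}\int Z^{-3}d\xi\lesssim\min\Big\{1,\frac{(ab)^{1/4}}{\theta\sqrt n}\Big\}.
\end{equation}
Also $|p|\le|\xi|+|\eta|\lesssim Z$. So $E_p$ is at most a constant times $(1+|p|)^{-3}$ times the right side of \eqref{eq:Z}, and summation over $p$ gives (b).

For (c) consider first $p=0$. Then $\theta\ell_a|\xi_1|\le|v|+|v'|$, so $1+W|\xi_1|\le Z$, and \eqref{eq:integrand} yields
\begin{align*}
E_0&\lesssim(a\ell_ab\ell_b)^{1/2}(ab)^M\int\frac{|\xi_1|^{2M}\,d\xi}{(1+W|\xi_1|)^{2M+2}(1+|v'|)^2}\\
&\lesssim a^{M+3/4}\,b^{M+1/4}\,W^{-2M-1}\le(a/W)^\mu .
\end{align*}
Now let $p\ne0$ and $\lambda:=\theta/b+n^{-1/2}$. The identity
\[
p_2+sp_1=\frac{v'}{\ell_b}+\frac{(s-r)u'}{b}-\frac{v}{\ell_a}
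\]
shows that $|p_2+sp_1|\le\lambda Z$. If $|p|\le n^{1/10}$, then $s\in\Sigma^*$ and $|p|\lesssim Z$ give $\lambda Z^4\gtrsim1$. Otherwise $Z^5\gtrsim\sqrt n$. In both cases $Z^{-5}\lesssim\lambda$. So \eqref{eq:integrand} and \eqref{eq:Z} give, for every $K\geq1$,
\[
\sum_{p\neq0}E_p\lesssim\lambda^K\min\Big\{1,\frac{b^{1/4}}{\theta\sqrt n}\Big\}\lesssim n^{-1/2}b^{1/4-K}+n^{-K/2}.
\]
Since $b\le n$, the choice $K=2N+1$ completes the proof.
\end{proof}

\subsection{Hiding a Shearlet from a Subsystem}\label{sec:hide}

All our lower bounds use the same random signal, a shearlet of the finest scale with a badly approximable slope. Put
\[
\Gamma(w):=\min\{w^{5/2}n^{-2},\ w^{3/2}n^{-3/2}\}.
\]

\begin{lemma}\label{lem:hide}
Let $g=\psi_{a_0,s,t}$ with $(s,t)$ uniform on $\Sigma^*\times I_n$, and fix $0<\epsilon\le1$. There is a constant $C$ such that for every $h\in\D$ and $0<\rho\le1$:
\begin{enumerate}
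\item[(a)] $\E\min\{1,\ip gh^2/\rho^2\}\lesssim\Gamma(\rho^{-1/\mu})+\rho^{-\epsilon}/n$;
\item[(b)] $P\{|\ip gh|>\rho\}\lesssim\Gamma(\rho^{-1/\mu})$ if $\rho\geq Cn^{-1/2}$;
\item[(c)] $\E\ip gh^2\lesssim n^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=\psi_{b,r,t'}$, let $\Omega$ be the event $\ip gh\ne0$, and let $N=2/\epsilon$. By \eqref{eq:period} and Lemma \ref{lem:corr}(c),
\[
|\ip gh|\lesssim X+Y,\qquad X:=\mathbf 1_\Omega W^{-\mu},\quad Y:=\mathbf 1_\Omega\, n^{-1/2}b^{-N}.
\]
Lemma \ref{lem:corr}(a) gives $P(\Omega\mid s)\lesssim W\ell_b/n^2$. In particular $P(\Omega)\lesssim b^{3/2}/n$. For $w\geq1$, the inequality $W\le w$ requires $b\le w$ and $\theta\le w/\sqrt n$. Hence
\[
P(\Omega\cap\{W\le w\})\lesssim\min\Big\{1,\frac w{\sqrt n}\Big\}\frac{w\sqrt{wn}}{n^2}=\Gamma(w).
\]
We decompose the range of $W$ dyadically. Since $2\mu>5/2$,
\begin{equation}\label{eq:X}
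\E\min\{1,X^2/\rho^2\}\lesssim\sum_{j\geq0}2^{-2\mu j}\,\Gamma(2^j\rho^{-1/\mu})\lesssim\Gamma(\rho^{-1/\mu}).
\end{equation}
Moreover $\E\min\{1,Y^2/\rho^2\}\le P(\Omega)(b^{-N}/\rho)^\epsilon\lesssim\rho^{-\epsilon}/n$, which proves (a). As $Y\le n^{-1/2}$, for large $C$ the event in (b) implies $X\gtrsim\rho$, so (b) follows from \eqref{eq:X}. Finally $X\le1$, so \eqref{eq:X} with $\rho=1$ gives $\E X^2\lesssim n^{-2}$, and $\E Y^2\lesssim b^{3/2-2N}n^{-2}\le n^{-2}$.
\end{proof}

In particular, every $\epsilon$-net $S\subset\D$ for $\D$ with $\epsilon\le1$ has $\#S\gtrsim n^2$, as was expected in \cite{P}. Indeed, $\sum_{h\in S}\ip gh^2\geq\frac14$ for every $g$, and we can take expectations and use (c).

\section{Optimal Subsystems}

\subsection{Detecting with Coarse Shearlets}\label{sec:coarse}

Our first construction detects each shearlet by one that is about $L$ times wider and contains its support. One such template serves many positions and many directions at once. We call $j$ the \emph{level} of the scale $a$ if $2^{j-1}<a\le2^j$.

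\begin{lemma}\label{lem:coarse}
Fix $0<\epsilon<\frac12$ and let $R=n^\epsilon$, $L\geq R^2$ and $1\le\nu\le n$. There is $S\subset\D$ with
\[
\#S\lesssim R^{20}\big(1+\nu^2L^{-5/2}+\nu^{3/2}L^{-3/2}\big)
\]
such that $\max_{h\in S}|\ip gh|\gtrsim L^{-\mu}$ for all $g=\psi_{a,s,t}\in\D$ with $a\geq n/\nu$.
\end{lemma}

\begin{proof}
We first treat the scales $a>n/R^2$. In this range $nf_{a,s}(y-t)$ is a function of $(a/n,s,t/n)$ with Lipschitz constant $O(R^4)$, uniformly in $y$. So parameters at distance at most $R^{-5}$ give shearlets at distance $O(1/R)$ in $\ell^2(I_n)$. A maximal $R^{-5}$-separated set of admissible parameters has $O(R^{20})$ elements and provides correlation $1-o(1)$.

Now let $a\le n/R^2$ have level $j$. Put
\[
b:=\min\{\lceil2^jL\rceil,n\},\qquad \theta_0:=\min\Big\{1,\frac{b}{R\sqrt{2^jn}}\Big\},\qquad\Delta:=\frac1n\Big\lfloor\frac{n\theta_0}{2M+2}\Big\rfloor .
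\]
Then $R^2\le b/a\le3L$ and $\theta_0\geq n^{-1/2}$, so $\Delta\asymp\theta_0$. The templates for this level will have scale $b$ and slopes in $\Sigma\cap\Delta\Z$.

\emph{Choice of the slope.} The function $Q(r):=\int\tilde d_{a,s}(y)(y_1-ry_2)^Mdy$ is a polynomial of degree at most $M$. There are $M+1$ consecutive points of $\Sigma\cap\Delta\Z$ within distance $(M+1)\Delta\le\theta_0/2$ of $s$. By Lagrange interpolation and Lemma \ref{lem:resolved}(b), one of them, say $r$, satisfies
\[
|Q(r)|\gtrsim|Q(s)|\gtrsim a^M(a\ell_a)^{1/2}.
\]

\emph{Choice of the position.} Since $\chi$ is even, for $\tau\in\Z^2$ we have
\[
F(\tau)=(b\ell_b)^{-1/2}\int\tilde d_{a,s}(y)\,\psi(T_{b,r}y-T_{b,r}\tau)\,dy .
\]
On $\supp\tilde d_{a,s}$ we have $|y_2|\lesssim\ell_a\le\ell_b/R$ and $|y_1-ry_2|\lesssim a+\theta_0\ell_a\lesssim b/R$, that is, $|T_{b,r}y|\lesssim1/R$. Also $\|\tilde d_{a,s}\|_1\lesssim(b\ell_b)^{1/2}$. Fix an integer $K>\mu/\epsilon$. Taylor's formula gives
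\[
F(\tau)=H(-T_{b,r}\tau)+O(R^{-K}),\qquad H=\sum_{|k|\le K}c_k\partial^k\psi ,
\]
with coefficients $c_k$ independent of $\tau$, and
\[
|c_{(M,0)}|=\frac{|Q(r)|}{M!\,b^M(b\ell_b)^{1/2}}\gtrsim(a/b)^\mu\geq n^{-\mu}.
\]
The remainder is $o(n^{-\mu})$. The functions $\partial^k\psi$ are linearly independent, as their Fourier transforms show. Equivalence of norms on their span gives $\|H\|_\infty\asymp\|\nabla H\|_\infty\asymp\max_k|c_k|$. Therefore $|H|\gtrsim(a/b)^\mu$ on some disc of radius $\kappa$, where $\kappa>0$ depends only on $\psi$ and $K$.

Take an $n$-periodic product grid in $\Z^2$ with horizontal gaps at most $\kappa b/2$, vertical gaps at most $\kappa\ell_b/2$, and $O((n/b)^{3/2})$ points per period. As $t'$ runs through this grid, $-T_{b,r}(t'-t)$ meets every disc of radius $\kappa$: choose $t_2'$ first and then $t_1'$. So $|F(t'-t)|\gtrsim(a/b)^\mu\gtrsim L^{-\mu}$ for some grid point $t'$. The support of $F$ lies in $-T_{b,r}^{-1}((0,1)^2)$, which contains no two points congruent modulo $n$. Hence \eqref{eq:period} has a single nonzero term, and $|\ip g{\psi_{b,r,t'}}|\gtrsim L^{-\mu}$.

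\emph{Cardinality.} The scale, the set of slopes and the grid depend only on $j$, and they give $O((n/b)^{3/2}/\theta_0)$ templates. This number is $O(R)$ if $b=n$. Otherwise it is
\[
\lesssim(2^{-j}n)^{3/2}L^{-3/2}+R\,(2^{-j}n)^2L^{-5/2}.
\]
Summing over the $O(\log n)$ levels with $2^j\geq n/\nu$ proves the claim.
\end{proof}

\subsection{Detecting with Aliased Shearlets}\label{sec:alias}

Our second construction uses templates of one fixed fine scale. Their slopes are chosen so that an aliased copy of their spectrum passes near the origin, where it meets the spectra of other shearlets. We first check that a suitable copy is nonzero.

\begin{lemma}\label{lem:jensen}
There are an integer $b\geq a_0$, an odd integer $q\geq3$ and $v_0\in\R$ with $\hat\psi(bq,v_0)\ne0$.
\end{lemma}

\begin{proof}
Suppose not. The products $bq$ include all large multiples of each odd prime, so they have density one in the positive integers. Choose $v$ such that $G(\zeta):=e^{\pi\mathrm i\zeta}\hat\psi(\zeta,v)$ is not identically zero. As $\psi$ is real, $G$ vanishes at all points $\pm bq$. So the number $N(t)$ of its zeros in $|\zeta|\le t$ is at least $(2-o(1))t$. On the other hand $G$ is entire, and $|G(\zeta)|\lesssim e^{\tau|\operatorname{Im}\zeta|}$ for some $\tau<\pi$, because $\supp\psi$ is a compact subset of $(0,1)^2$. Jensen's formula gives $\int_1^\varrho N(t)\,dt/t\le2\tau\varrho/\pi+O(\log\varrho)$, which is a contradiction for large $\varrho$.
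\end{proof}

For the rest of this subsection we fix such $b,q,v_0$. They do not depend on $n$. For $a_0\le2^j\le2\sqrt n$ let
\[
J_j:=\{r\in\Sigma:\ |r-1/q|\le2^{-j}\text{ or }|r+1/q|\le2^{-j}\},
\]
so that $\#J_j\asymp2^{-j}n$. A \emph{random template of level $j$} is $h=\psi_{b,r,t'}$ with $(r,t')$ uniform on $J_j\times I_n$.

\begin{lemma}\label{lem:alias}
Fix $0<\delta<\frac12$. There is $c>0$ with the following property. If $g=\psi_{a,s,t}\in\D$, where $a\le n^{1/2-\delta}$ has level $j$, and $h$ is a random template of level $j$, then
\[
P\big\{|\ip gh|\geq c\,a^{1/4}n^{-1/2}\big\}\geq\frac{c\sqrt a}{n}\qquad\text{and}\qquad\|\E\, hh^T\|\lesssim\frac{2^j}{n^2}.
\]
\end{lemma}

\begin{proof}
\emph{Good slopes.} Let $U'$ be the middle third of $U$. There is an interval $B_a\subset U'/a$ of length $\gtrsim1/a$ such that $|\hat\psi(b(q+\zeta),v_0)|\gtrsim1$ for $\zeta\in B_a$. For large $a$ this follows from continuity at $\zeta=0$. For the finitely many other $a$ it follows from analyticity.

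Choose $e\in\{-1,1\}$ with $es\le0$, and put $r(\zeta):=(e+s\zeta)/(q+\zeta)$. Since $1\le|sq-e|\le q$, for $|\zeta|\le1/a$ we have
\[
|r'(\zeta)|=\frac{|sq-e|}{(q+\zeta)^2}\asymp1,\qquad|r(\zeta)-s|=\frac{|sq-e|}{q+\zeta}\asymp1,\qquad\Big|r(\zeta)-\frac eq\Big|\le\frac{|\zeta|}2\le2^{-j}.
\]
So $r(B_a)$ contains $\gtrsim n/a$ points of $J_j$. Let $R=n^{\delta/4}$, and call such a point $r$ \emph{good} if
\[
|k_2+rk_1|\geq Rn^{-1/2}\quad\text{for all }k\in\Z^2\text{ with }0<|k|\le R .
\]
This condition excludes $O(R^3\sqrt n)=o(n/a)$ slopes. Thus a fraction $\gtrsim1$ of $J_j$ is good.

\emph{Energy of the correlation.} Fix a good $r=r(\zeta)$, and for $\omega\in\R^2$ put
\[
v=\ell_a(\omega_2+s\omega_1),\qquad v'=\ell_b\big(\omega_2-e+r(\omega_1+q)\big).
\]
Let $\Pi$ be the parallelogram on which $v\in V$ and $|v'-v_0|\le c'$, for a small constant $c'$. Its area is $\asymp(\ell_a\ell_b)^{-1}$. On $\Pi$,
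\[
(r-s)(\omega_1-\zeta)=v'/\ell_b-v/\ell_a=O(n^{-1/2})=o(1/a).
\]
Hence $a\omega_1\in U$ and $\Pi\subset[-\frac1{50},\frac1{50}]^2$. By Lemma \ref{lem:resolved}(c), $|\hat d_{a,s}|^2\gtrsim a\ell_a$ on $\Pi$.

In the series \eqref{eq:poisson} for $\hat d_{b,r}(\omega)$, the term with index $p=(q,-e)$ is
\[
(b\ell_b)^{1/2}\,\hat\psi\big(b(q+\omega_1),v'\big)\,\hat\chi(\omega+p),\qquad\text{where}\quad\hat\chi(\xi)=\prod_{l=1}^2\frac{\sin(\pi\xi_l/2)}{\pi\xi_l/2}.
\]
Both coordinates of $p$ are odd, so for small $c'$ this term has modulus $\gtrsim\ell_b^{1/2}$ on $\Pi$. In the term with index $p+k$, $k\neq0$, the argument of $\hat\psi$ is shifted by $(bk_1,\ell_b(k_2+rk_1))$. As $r$ is good, this shift has length $\gtrsim\max\{R,|k|\}$. By the rapid decay of $\hat\psi$, these terms sum to $o(\ell_b^{1/2})$. Plancherel's identity now gives
\[
\sum_{\tau\in\Z^2}F(\tau)^2\geq\int_\Pi|\hat d_{a,s}|^2|\hat d_{b,r}|^2\,d\omega\gtrsim a .
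\]

\emph{Good positions.} We apply Lemma \ref{lem:corr}(a) and (b), exchanging the two shearlets if $a>b$. Since $b$ is fixed, $a\le\sqrt n$ and $\theta\asymp1$, we get $\#\supp F\lesssim n\sqrt a$ and $\|F\|_\infty^2\lesssim\sqrt a/n$. For a small constant $c''$, the points with $F^2<c''\sqrt a/n$ therefore carry at most half of $\sum F^2$. Consequently there are $\gtrsim n\sqrt a$ points with $F^2\geq c''\sqrt a/n$. The support of $F$ has diameter $o(n)$, so these points are distinct modulo $n$ and there is no cancellation in \eqref{eq:period}. This proves the first claim.

\emph{The covariance.} The operator $\E\,hh^T$ is a convolution on $I_n$, with eigenvalues
\[
\frac1{n^2\,\#J_j}\sum_{r\in J_j}\frac{|\hat d_{b,r}(\omega)|^2}{\|d_{b,r}\|^2},\qquad\omega\in\tfrac1n\Z^2 .
\]
Since $M\geq1$,
\[
|\hat f_{b,r}(\xi)|^2\lesssim\ell_b|\xi_1|\,(1+|\xi|)^{-7}\,(1+\ell_b|\xi_2+r\xi_1|)^{-2}.
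\]
For $\xi_1\neq0$ the sum of the last factor over $r\in\Sigma$ is $\lesssim1+n/(\ell_b|\xi_1|)$. So $\sum_{r\in\Sigma}|\hat f_{b,r}(\xi)|^2\lesssim n(1+|\xi|)^{-6}$ for all $\xi$. By \eqref{eq:poisson} and the triangle inequality in $\ell^2(\Sigma)$ we obtain $\sum_{r\in\Sigma}|\hat d_{b,r}(\omega)|^2\lesssim n$, which proves the second claim.
\end{proof}

\subsection{The Trade-off}\label{sec:main}

We need two known inequalities. The first is due to Nazarov, and the second is a form of the matrix Chernoff bound.

\begin{lemma}[{\cite[Theorem 1]{CCK}}]\label{lem:nazarov}
Let $(Y_1,\dots,Y_m)$ be a centered Gaussian vector whose entries have variance one. For all $\tau\in\R^m$ and $u>0$,
\[
P\{Y_k\le\tau_k+u\text{ for all }k\}-P\{Y_k\le\tau_k\text{ for all }k\}\le u\big(\sqrt{2\log m}+2\big).
\]
\end{lemma}

\begin{lemma}[{\cite[Theorem 1.1]{T}}]\label{lem:tropp}
Let $h_1,\dots,h_m$ be independent random unit vectors in $\R^D$ and $\lambda=\|\sum_k\E\,h_kh_k^T\|$. For $u\geq\lambda$,
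\[
P\Big\{\Big\|\sum_kh_kh_k^T\Big\|\geq u\Big\}\le D\,(\mathrm e\lambda/u)^u .
\]
\end{lemma}

For $0<\beta<2$ define
\[
\gamma(\beta):=\max\Big\{\frac{4M+3}{10}(2-\beta),\ \frac{4M+3}{12}(3-2\beta)\Big\}.
\]
The two expressions agree at $\beta=\frac34$. By the definition of $\Gamma$,
\begin{equation}\label{eq:gamma}
n^\beta\,\Gamma(n^{\alpha/\mu})\to0\quad\text{whenever }\alpha<\gamma(\beta).
\end{equation}

\begin{theorem}\label{thm:scan}
Let $\psi\in C_c^\infty((0,1)^2)$ be of order $M\geq1$, let $a_0\geq a_*(\psi)$ be fixed, and put
\[
\alpha_{\rm GLRT}(\beta):=\begin{cases}\gamma(\beta),&0<\beta<1,\\ \min\{\gamma(\beta),\frac12\},&1<\beta<2.\end{cases}
\]
\begin{enumerate}
\item[(a)] If $A_n\le n^\alpha$ with $\alpha<\alpha_{\rm GLRT}(\beta)$, then every sequence of GLRTs with subsystems of at most $n^\beta$ elements is asymptotically powerless.
\item[(b)] If $A_n\geq n^\alpha$ with $\alpha>\alpha_{\rm GLRT}(\beta)$, then some such sequence is asymptotically powerful.
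\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $\alpha'$ with $\max\{\alpha,0\}<\alpha'<\alpha_{\rm GLRT}(\beta)$ and put $\rho=n^{-\alpha'}$. The random $g$ of Lemma \ref{lem:hide} satisfies $P\{|\ip gh|>\rho\}=o(n^{-\beta})$, uniformly in $h\in\D$. For $\beta<1$ this follows from \eqref{eq:gamma} and part (a) of that lemma, with $\alpha'\epsilon<1-\beta$. For $\beta>1$ it follows from \eqref{eq:gamma} and part (b), since $\alpha'<\frac12$. So for each subsystem $S$ with $\#S\le n^\beta$ there is $g\in\D$ with $|\ip gh|\le\rho$ for all $h\in S$. Lemma \ref{lem:nazarov}, applied to the variables $\pm\ip hz$, gives
\begin{align*}
P_g\{\text{accept}\}&\geq P\{|\ip hz|\le\tau_h-A_n\rho\text{ for all }h\in S\}\\
&\geq P_0\{\text{accept}\}-O\big(n^{\alpha-\alpha'}\sqrt{\log n}\big).
\end{align*}

(b) We take $\tau_h=3\sqrt{\log n}$. By a union bound, the probability of rejection under $H_0$ tends to zero. It suffices to find $S$ with $\#S\le n^\beta$ for which $A_n\min_{g\in\D}\max_{h\in S}|\ip gh|$ grows at least like a positive power of $n$.

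Suppose first that $\alpha>\gamma(\beta)$. Apply Lemma \ref{lem:coarse} with $\nu=n$ and $L=n^\lambda$, where $\gamma(\beta)<\mu\lambda<\alpha$. Then $2-\frac52\lambda<\beta$ and $\frac32(1-\lambda)<\beta$, so $\#S\le n^\beta$ if $\epsilon$ is small. Every $g$ has correlation $\gtrsim n^{-\mu\lambda}$ with some element of $S$, as required.

It remains to treat $\beta>1$ and $\alpha>\frac12$. Choose $\delta,\epsilon>0$ with $1+2\delta+20\epsilon<\beta$ and $2\mu\epsilon<\alpha$. Lemma \ref{lem:coarse} with $\nu=n^{1/2+\delta}$ and $L=n^{2\epsilon}$ gives a subsystem $S_0$ with $o(n^\beta)$ elements. It provides correlation $\gtrsim n^{-2\mu\epsilon}$ for every $g$ of scale $a\geq n^{1/2-\delta}$.

The smaller scales belong to at most $\log n$ levels. For each of these levels $j$, add $m':=\lfloor n^\beta/(2\log n)\rfloor$ independent random templates $h_{j,1},\dots,h_{j,m'}$ of level $j$. The total number of elements is at most $n^\beta$. Let $g$ have scale $a\le n^{1/2-\delta}$ and level $j$. By Lemma \ref{lem:alias} and Chernoff's inequality,
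\begin{equation}\label{eq:many}
\#\big\{k:\ |\ip g{h_{j,k}}|\geq c\,a^{1/4}n^{-1/2}\big\}\geq\frac{c\,m'\sqrt a}{2n}
\end{equation}
except with probability $\exp(-cm'/(8n))$. Since $\beta>1$ and $\#\D=O(n^4)$, with probability tending to one \eqref{eq:many} holds for all these $g$ at once. Any such outcome provides correlation at least $cn^{-1/2}$ for each of them.
\end{proof}

Finally we drop the restriction to the GLRT.

\begin{theorem}\label{thm:all}
Let $\psi$ and $a_0$ be as in Theorem \ref{thm:scan}, fix $\sigma>0$, and put
\[
\alpha_{\rm all}(\beta):=\begin{cases}\gamma(\beta),&0<\beta<1,\\ 1-\beta/2,&1<\beta<2.\end{cases}
\]
\begin{enumerate}
\item[(a)] If $A_n\le n^\alpha$ with $\alpha<\alpha_{\rm all}(\beta)$, then every sequence of adaptive tests with at most $n^\beta$ coefficients and precision $\sigma$ is asymptotically powerless.
\item[(b)] If $A_n\geq n^\alpha$ with $\alpha>\alpha_{\rm all}(\beta)$, then some such sequence is asymptotically powerful, and its shearlets can be selected in advance.
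\end{enumerate}
\end{theorem}

\begin{proof}
(a) We may assume $\alpha>0$ and that exactly $m=\lfloor n^\beta\rfloor$ coefficients are read. Condition on the internal randomness of the test. Then the answers $y\in\R^m$ determine $h_1,\dots,h_m$, their Gram matrix $G$, and the vector $v=(\ip g{h_k})_k$. Given $x$, the density of the answers is $\prod_k\varphi_\sigma(y_k-\ip{h_k}x)$, where $\varphi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density. Integrating over $x$ with $y$ fixed, we see that their density under $P_g$ is the $\mathcal N(A_nv,G+\sigma^2I)$ density evaluated at $y$. Under $P_0$ the same holds with mean zero.

Let $G+\sigma^2I=CC^T$ be the Cholesky factorization, and put $\xi=C^{-1}y$ and $u=A_nC^{-1}v$. The $k$-th row of $C^{-1}$ depends only on $h_1,\dots,h_k$. Hence, under $P_0$, the variable $\xi_k$ is $\mathcal N(0,1)$ given $y_1,\dots,y_{k-1}$, and $u_k$ is determined by these answers and $g$. The likelihood ratio is
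\[
\mathcal L_g=\exp\Big(\sum_ku_k\xi_k-\tfrac12|u|^2\Big),\qquad\text{where}\quad|u|^2\le A_n^2|v|^2/\sigma^2 .
\]

Now run the test under $H_0$, and draw $g$ independently as in Lemma \ref{lem:hide}. Then $g$ is independent of $h_1,\dots,h_m$, so
\[
\E\min\{1,A_n^2|v|^2\}\le n^\beta\max_{h\in\D}\E\min\{1,n^{2\alpha}\ip gh^2\}\to0 .
\]
Here we use Lemma \ref{lem:hide}(a) and \eqref{eq:gamma} if $\beta<1$, and Lemma \ref{lem:hide}(c) if $\beta>1$. Thus $|u|\to0$ in probability. For any $\eta>0$ the sum $\sum_ku_k\xi_k\mathbf 1\{u_1^2+\dots+u_k^2\le\eta\}$ has mean zero and variance at most $\eta$, and it equals $\sum_ku_k\xi_k$ with probability tending to one. Therefore $\mathcal L_g\to1$ in probability. The risk is at least $\E\min\{1,\mathcal L_g\}$, which tends to one.

(b) For $\beta<1$, use the subsystem of Theorem \ref{thm:scan}(b) with the threshold $3\sqrt{(1+\sigma^2)\log n}$.

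For $\beta>1$, construct $S_0$ and the $h_{j,k}$ as in the last part of that proof. The construction only requires $\alpha>0$. We apply Lemma \ref{lem:tropp} with $D=n^2$ and $u=\mathrm e^2\lambda+3\log n$, and we bound $\lambda$ by Lemma \ref{lem:alias}. With probability tending to one,
\begin{equation}\label{eq:bessel}
\Big\|\sum_kh_{j,k}h_{j,k}^T\Big\|\lesssim\frac{2^jm'}{n^2}+\log n\quad\text{for all levels }j\text{ in use}.
\end{equation}
Fix an outcome satisfying \eqref{eq:many} and \eqref{eq:bessel}, and let $y_{j,k}$ be the answer for $h_{j,k}$. For $g$ of scale $a\le n^{1/2-\delta}$ and level $j$ define
\[
Y_g:=\sum_k\ip g{h_{j,k}}\,y_{j,k},\qquad Q_g:=\sum_k\ip g{h_{j,k}}^2 .
\]
By \eqref{eq:many}, $Q_g\gtrsim am'/n^2$. The statistic $Y_g$ is Gaussian, with mean $0$ under $P_0$ and mean $A_nQ_g$ under $P_g$. By \eqref{eq:bessel} its variance, which is the same in both cases, is $\lesssim(am'/n^2+\log n)Q_g$. Hence
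\[
\frac{(A_nQ_g)^2}{\operatorname{Var}Y_g}\gtrsim A_n^2\,\frac{am'/n^2}{am'/n^2+\log n}\gtrsim\frac{A_n^2\,m'}{n^2\log n}\gtrsim\frac{n^{2\alpha+\beta-2}}{(\log n)^2},
\]
and $2\alpha+\beta-2>0$.

Standardize all the $Y_g$ and all the answers for $S_0$, and reject $H_0$ if one of them exceeds $3\sqrt{\log n}$ in modulus. There are $O(n^4)$ statistics, so the probability of rejection under $H_0$ is $O(n^{-1/2})$. Under each alternative, one of the statistics has a mean whose modulus is at least a fixed positive power of $n$. So the test is asymptotically powerful.
\end{proof}

\subsection{Open Questions}

\noindent\emph{What happens at the jump?}

\noindent The theorems determine exponents and leave out $\beta=1$. We do not know the exact logarithmic factors, nor how the critical strength falls from $n^{(4M+3)/10}$ to $n^{1/2}$ among budgets of size $n^{1+o(1)}$.

\medskip\noindent\emph{How much depends on the digitization?}

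\noindent The size of the averaging window matters only in Lemma \ref{lem:alias}, through $\hat\chi(q,\pm1)\neq0$. For averages over whole pixels the lower bounds and Lemma \ref{lem:coarse} keep their proofs, but $\hat\chi$ vanishes on $\Z^2\setminus\{0\}$. For that digitization we leave open the range of the plateau in Theorem \ref{thm:scan} and the range $\beta>1$ in Theorem \ref{thm:all}.

\medskip\noindent\emph{Extensions}

\noindent Generators that are only Lipschitz continuous, as allowed in \cite{P}, can have stronger aliasing and are not covered. Theorem \ref{thm:all}(a) uses $\sigma>0$, and we do not know whether ill-conditioned combinations of exact coefficients can beat $\gamma(\beta)$ for $\beta<1$. Finally, Theorem \ref{thm:all}(b) counts coefficients rather than arithmetic operations, and a fast version of that test would be of interest.

\end{document}
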